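\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbC}{\mathbb{C}}\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rmF}{\mathrm{F}}\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\ran}{ran}\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Support Recovery from Noisy Fourier Intensities:\\ The Sharp Threshold at Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a complex signal of length $p$, with $k\approx\rho p$ Gaussian entries at random locations, from $n\approx\alpha p$ randomly chosen Fourier intensities. No masks or reference signals are used, and the noise level does not decrease with $p$. We show that the information-theoretic threshold at high signal-to-noise ratio is $n=2k$. If $\alpha>2\rho$, the support and the signal can be recovered to any prescribed accuracy, up to the trivial symmetries, once the noise is below a constant that does not depend on $p$. The noise may be adversarial. If $\alpha<2\rho$, no constant signal-to-noise ratio is enough for either task. In particular, the full power spectrum determines a random sparse signal robustly at every density below $1/2$, and at no density above $1/2$. The proof shows that a competing solution must agree with the true one to second order, and that this forces it to be a shift or a reflection.
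\end{abstract}

\section{Introduction}

A diffraction experiment records the squared magnitudes of the Fourier coefficients of an object. In crystallography the missing phases must be supplied by the knowledge that the object is sparse, where the atoms occupy a small but constant fraction of the grid \cite{BE,ELB}. A complex $k$-sparse signal has $2k$ real parameters, so one may hope that slightly more than $2k$ intensities determine it. This count ignores the noise, the exponentially many candidate supports, and the exponentially many solutions that a quadratic system can have. We prove that it nevertheless gives the correct answer.

\subsection{Sparse Phase Retrieval}

The strongest guarantees concern measurements with added randomness. Stable recovery from roughly $k\log\frac pk$ sub-Gaussian measurements is shown in \cite{EM}, and a similar number of Fourier intensities suffices when masks are allowed \cite{YPB}. Parameter counts have been justified in the noiseless case for generic matrices \cite{RT} and for signals that are sparse in a generic basis \cite{ES}. Asymptotic formulas for i.i.d.\ and rotationally invariant matrices appear in \cite{BKMMZ,MLKZ}.

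Less is known for the Fourier transform itself. Uniqueness results for supports without repeated differences \cite{RCLV,OE} require $k=O(\sqrt p)$ and use on the order of $k^2$ intensities or more. The algorithm of \cite{JOH} recovers most signals with $k\le p^{1/2-\epsilon}$, and tolerates noise for $k\le p^{1/4-\epsilon}$. Stability for periodic data is studied in \cite{GR,ZZ}. Bendory and Edidin \cite{BE} conjectured that the noiseless power spectrum determines a generic real sparse signal all the way to density $1/2$. Generic uniqueness, however, gives no control on how much noise can be tolerated as $p$ grows.

\subsection{Support Recovery}

For linear measurements and $k=\Theta(p)$, the high-SNR threshold is the number of continuous parameters of the signal. See Wu and Verd\'u \cite{WV} for signal recovery, and Reeves and Gastpar \cite{RG1,RG2} for approximate support recovery. For phase retrieval, Truong and Scarlett \cite{TS} obtained upper and lower bounds for approximate support recovery that nearly match at high SNR, assuming Gaussian measurements and $k=o(p)$. They left both the linear sparsity regime and Fourier measurements open. We treat the two together.

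\subsection{Contributions}

\begin{itemize}
\item We prove that $(2+\epsilon)k$ unmasked Fourier intensities suffice for approximate recovery of the support and the signal at a constant SNR (Theorem~\ref{thm:ach}), and that $(2-\epsilon)k$ do not (Theorem~\ref{thm:conv}). To our knowledge, no sharp threshold was known for noisy unmasked Fourier phase retrieval at linear sparsity.
\item We give a method for proving global stability with no slack in the number of measurements (Proposition~\ref{prop:rigid}). It replaces the usual union bound over competing signals by a comparison of curvatures.
\end{itemize}

\subsection{Notation}

Vectors are indexed by $\bbZ_p$, where $p$ need not be prime, and $\wh v(\omega)=p^{-1/2}\sum_jv_je^{-2\pi ij\omega/p}$. We identify $\bbC$ with $\bbR^2$, and operators are real-linear unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\rmF$ for the Frobenius norm, and $\|\cdot\|_\Omega$ for the Euclidean norm restricted to $\Omega$. The projection onto the space $\bbC^T$ of vectors supported on $T$ is $P_T$, and the projection onto vectors whose Fourier transform is supported on $\Omega$ is $\Pi_\Omega$. A \emph{multiplier} is an operator that acts on each Fourier coefficient separately. The binary entropy in nats is $H_2$. Constants $c,C>0$ depend only on $\alpha$ and $\rho$ unless indicated, and $o(\cdot)$ refers to $p\to\infty$. An event holds with high probability (w.h.p.) if its probability tends to one.

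\subsection{Structure of the Paper}

Section~\ref{sec:setup} states the results and Section~\ref{sec:aux} collects the tools. The two theorems are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}. The random matrix estimates are proved in the appendices.

\section{Problem Setup and Main Results}\label{sec:setup}

\subsection{Model and Assumptions}

Fix $\rho\in(0,1)$ and $\alpha\in(0,1]$. The signal has entries $\beta_j=\xi_jg_j$, where $\xi_j\sim\mathrm{Bernoulli}(\rho)$ and $g_j\sim\mathcal{CN}(0,1)$. Its support is $S$. Each frequency belongs to the observed set $\Omega$ with probability $\alpha$. The decoder is given $\Omega$ and
\begin{equation}
Y_\omega=|\wh\beta(\omega)|^2+\sigma Z_\omega,\qquad\omega\in\Omega,
\end{equation}
where $Z_\omega\sim\mathcal N(0,1)$. All of these random choices are independent. Thus $k=|S|\approx\rho p$ and $n=|\Omega|\approx\alpha p$. A typical intensity is of order one, so a fixed $\sigma$ means a fixed SNR.

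The intensities are invariant under the group $\mathcal G$ generated by cyclic shifts, global phases, and the conjugate reflection $v_j\mapsto\overline{v_{-j}}$. For estimates $\tilde S$ and $\tilde\beta$, we therefore define
\begin{equation}
\mathsf P_{\rm e}(\varepsilon)=\bbP\Big[\min_{\gamma\in\mathcal G}|\tilde S\,\triangle\,\gamma S|>\varepsilon p\Big],\qquad
\mathsf P'_{\rm e}(\varepsilon)=\bbP\Big[\min_{\gamma\in\mathcal G}\|\tilde\beta-\gamma\beta\|^2>\varepsilon p\Big].
\end{equation}

\subsection{Overview of Main Results}

\begin{theorem}[Achievability]\label{thm:ach}
Let $\alpha>2\rho$. For every $\varepsilon>0$ there exist $\sigma_0=\sigma_0(\alpha,\rho,\varepsilon)>0$ and a decoder such that, for all $\sigma\le\sigma_0$, both $\mathsf P_{\rm e}(\varepsilon)$ and $\mathsf P'_{\rm e}(\varepsilon)$ tend to zero as $p\to\infty$. Moreover, w.h.p.\ over $(\beta,\Omega)$, the decoder succeeds simultaneously for all $Y$ with $\sum_{\omega\in\Omega}\big|Y_\omega-|\wh\beta(\omega)|^2\big|\le\sigma_0p$.
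\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
Let $\alpha<2\rho$. There exists $\varepsilon_0=\varepsilon_0(\alpha,\rho)>0$ such that, for every $\sigma>0$ and every sequence of decoders,
\[
\liminf_{p\to\infty}\mathsf P_{\rm e}(\varepsilon_0)\ge\varepsilon_0\qquad\text{and}\qquad\liminf_{p\to\infty}\mathsf P'_{\rm e}(\varepsilon_0)\ge\varepsilon_0.
\]
\end{theorem}

These results are information-theoretic. The decoder is an exhaustive search, and the proof gives a poor dependence of $\sigma_0$ on $\varepsilon$. The same proofs apply on the grid $\bbZ_N^d$, with $d$ fixed and $p=N^d$.

{\bf The full power spectrum.} For $\alpha=1$ the data are a noisy periodic autocorrelation, and the critical density is $\rho=1/2$. This is the value conjectured in \cite{BE}. That conjecture concerns exact uniqueness for real signals on prescribed supports, and we do not settle it. We show that for random complex signals the same threshold governs recovery in the presence of noise.

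{\bf Comparison to the linear model.} With phases, each measurement supplies two real numbers, and the parameter count of \cite{WV} gives $n=k$. Discarding the phases therefore costs a factor of two. The unknown support and the arithmetic structure of the Fourier matrix affect the required SNR, but cost no further measurements. In particular, there is no factor of $\log\frac pk$.

\section{Auxiliary Results}\label{sec:aux}

\subsection{Random Projections}

Given $S$, the coefficients $\wh\beta(\omega)$ are jointly Gaussian with variance $|S|/p$. By Parseval's identity, the squared correlations of any one of them with all of them sum to $p/|S|$. The correlation of two such variables bounds the correlation of any functions of them. Chebyshev's inequality then gives, in probability,
\begin{equation}\label{eq:lln}
\frac1p\sum_\omega f\big(1_\Omega(\omega),\wh\beta(\omega)\big)\to\bbE f(\iota,z),\qquad(\iota,z)\sim\mathrm{Bernoulli}(\alpha)\otimes\mathcal{CN}(0,\rho),
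\end{equation}
for bounded measurable $f$ and for $f=|z|^4$.

Let $\Phi(\iota,z)$ be a measurable family of orthogonal projections of $\bbR^2$ with $\bbE\Phi(\iota,z)=\tau I_2$, where $\tau\in(0,1]$. Let $\Pi$ be the multiplier that acts at frequency $\omega$ by $\Phi(1_\Omega(\omega),\wh\beta(\omega))$, and put
\[
\Xi=P_S-\rho I,\qquad W_\ell=\Xi\big((\Pi-\tau I)\Xi\big)^{\ell-1}\quad(\ell\ge1).
\]
We write $W_\ell(\omega,\omega')$ for the $2\times2$ blocks of $W_\ell$ in the Fourier basis.

\begin{lemma}\label{lem:free}
(a) For each fixed $\ell$, we have $\bbE\sum_{\omega,\omega'}\|W_\ell(\omega,\omega')\|_\rmF^4=o(p)$. The projections $P_S$ and $\Pi$ are asymptotically free in probability.

(b) If $\tau\ne\rho$, there is $c=c(\tau,\rho)>0$ such that the number of singular values of $\Pi P_S$ exceeding $c$, divided by $2p$, tends to $\min\{\tau,\rho\}$ in probability.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:free}.\end{IEEEproof}

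Since the ranks of $\Pi$ and $P_S$ are $2\tau p+o(p)$ and $2\rho p+o(p)$, only $o(p)$ singular values lie in $(0,c]$. For scalar multipliers independent of $S$, the freeness and the limiting spectrum are known \cite{TCSV,Far}. Here $\Pi$ depends on the signal.

\subsection{Regular Signals}

In the rest of this section we assume $\alpha>2\rho$. For $b\in\bbC^p$ with support $T$, let $s_b=\wh b/|\wh b|$, with value one where $\wh b$ vanishes. Define $R_b:\bbC^p\to\bbR^\Omega$ by
\[
(R_bv)(\omega)=\mathrm{Re}\big(\overline{s_b(\omega)}\,\wh v(\omega)\big).
\]
This is the derivative of the observed magnitudes, and at each $\omega\in\Omega$,
\begin{equation}\label{eq:taylor}
0\le|\wh b+\wh v|-|\wh b|-R_bv\le\frac{|\wh v|^2}{2|\wh b|}.
\end{equation}
Let $J_b$ be the restriction of $R_b$ to $\bbC^T$, and let $Q_b$ be the projection onto $(\ran J_b)^\perp$. Let $N_T$ be the projection onto the orthogonal complement of $\Pi_\Omega\bbC^T$ in $\ran\Pi_\Omega$. Put $c_1=1-2\rho/\alpha$ and $c_2=1-\rho/\alpha$.

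\begin{definition}
Given $\Omega$ and parameters $c_0,\delta_p>0$, the vector $b$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $\|b\|\le\sqrt p$, $\big||T|-\rho p\big|\le\delta_pp$, and $\#\{\omega:|\wh b(\omega)|\le t\}\le(t^2/\rho+\delta_p)p$ for all $t>0$.
\item[(R2)] At most $\delta_pp$ of the $2|T|$ singular values of $J_b$ are below $c_0$.
\item[(R3)] $\sum_{\omega\in\Omega}\max_{\omega'\in\Omega}|(Q_b-c_1I)(\omega,\omega')|\le\delta_pp$.
\item[(R4)] For every $V\subseteq\bbZ_p$ and every multiplier $\wh{Av}=a\wh v$ with complex $a$ satisfying $|a|\le1_\Omega$, the complex trace obeys
\[
\bigg|\tr\bigg(P_VA^*\Big[N_T-c_2\Big(I-\frac{P_T-\rho I}{\alpha(1-\rho)}\Big)\Big]A\bigg)\bigg|\le\delta_pp.
\]
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:reg}
There exist $c_0>0$ and $\delta_p\to0$ such that $\beta$ is regular w.h.p.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:reg}.\end{IEEEproof}

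We fix these parameters from now on.

\subsection{Covering and Small-Ball Bounds}

The first bound says that the number of essentially different solutions does not grow as the precision improves.

\begin{lemma}\label{lem:list}
Fix $r>0$ and let $p$ be large. For every $y\in\bbR^\Omega$, the regular vectors $b$ with $\||\wh b|-y\|_\Omega\le r\sqrt p$ can be divided into at most $e^{Cp}$ classes, each with a common support and with diameter at most $Cr\sqrt p$. The constant $C$ does not depend on $r$.
\end{lemma}
\begin{IEEEproof}
Let $t_0\le(c_0/16)^4$ be a small constant. By (R1), we may start with $e^{Cp}$ classes, each with a common support and diameter at most $t_0\sqrt p$.

Consider a class of diameter at most $t\sqrt p$, where $32r/c_0\le t\le t_0$, and fix a member $b$. For another member $b+v$, let $B$ be the set of $\omega\in\Omega$ at which $|\wh b|\le t^{1/4}$ or $|\wh v|>t^{1/2}$. Then $|B|\le C\sqrt t\,p$, and \eqref{eq:taylor} gives
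\[
\|J_bv\|_{\Omega\setminus B}\le(2r+t^{5/4})\sqrt p\le c_0t\sqrt p/8.
\]
By (R2), after the rows in $B$ are deleted from $J_b$, at most $C\sqrt t\,p$ singular values are below $c_0$. Hence $v$ lies within $t\sqrt p/8$ of a subspace of at most that dimension, determined by $b$ and $B$. Enumerate $B$, and cover the ball of radius $t\sqrt p$ in this subspace by balls of radius $t\sqrt p/8$. This divides the class into at most $\exp(C\sqrt t\log(1/t)\,p)$ classes of diameter at most $t\sqrt p/2$.

Iterate over $t=2^{-j}t_0$ until $t<32r/c_0$. The exponents have a bounded sum.
\end{IEEEproof}

\begin{lemma}\label{lem:ball}
Let $v\sim\mathcal N(0,\frac12I_m)$ with $m\le2p$, and let $L$ be a linear map into a Euclidean space. Suppose that $\bbP[\|Lv-y\|\le\delta\sqrt p]\ge e^{-C'p}$ for some $y$ and some $\delta\in(0,1)$. Then
\[
\|L\|_\rmF^2\le2p\Big(\delta+\frac{(C'+1)\|L\|^2}{\log(1/\delta)}\Big).
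\]
\end{lemma}
\begin{IEEEproof}
Suppose that $l\ge1$ singular values exceed $\sqrt\delta$. The event confines $l$ orthogonal coordinates of $v$ to a ball of radius $\sqrt{\delta p}$. Its probability is therefore at most $(2e\delta p/l)^{l/2}\le\delta^{l/2}e^p$. Thus $l\le2(C'+1)p/\log(1/\delta)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:ach} (Achievability)}\label{sec:ach}

The theorem follows from a statement about all regular competitors at once.

\begin{proposition}\label{prop:rigid}
Let $\alpha>2\rho$ and $\eta>0$. There is $r>0$ such that the following holds w.h.p. For every regular $b$ with $\||\wh b|-|\wh\beta|\|_\Omega\le r^3\sqrt p$, some $\gamma\in\mathcal G$ satisfies
\[
|\supp b\,\triangle\,\gamma S|\le\eta p\qquad\text{and}\qquad\|\Pi_\Omega(b-\gamma\beta)\|\le\eta\sqrt p.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:rigid}}

{\bf Overview.} We reveal $\beta$ except for a small Gaussian perturbation. A competitor must lie near one of $e^{Cp}$ points that do not depend on this perturbation, and it must follow the perturbation to second order. Unless certain quadratic forms coincide, the probability of doing so is too small to be offset by $e^{Cp}$ choices. When they do coincide, the competitor is related to $\beta$ by a multiplier, which (R4) identifies as an element of $\mathcal G$. The argument was guided by two ideas from tensor identifiability, namely uniqueness of rank-one decompositions \cite{Kru} and tangential contact \cite{CO}.

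Fix a small $\eta_1>0$. We will choose $K$ large, then $r$ small, and then let $p\to\infty$. Constants do not depend on $\eta_1$, $K$ or $r$.

\emph{Step 1: Reduce to a list.} Write $\beta=x+rw$, where, given $S$, the vectors $x/\sqrt{1-r^2}$ and $w$ are independent standard complex Gaussians on $\bbC^S$. We work on the following event, which holds w.h.p. The vector $x/\sqrt{1-r^2}$ satisfies (R1), $\sum_\omega|\wh x(\omega)|^4\le p$, $\|w\|\le\sqrt p$, $|\Omega|=\alpha p+o(p)$, and
\begin{equation}\label{eq:unif}
\max_{d\ne0}\Big|\sum_j(\xi_j-\rho)(\xi_{j+d}-\rho)\Big|=o(p),\qquad\max_{d\ne0}\Big|\sum_{\omega\in\Omega}e^{2\pi i\omega d/p}\Big|=o(p).
\end{equation}
The fourth-moment bound follows from \eqref{eq:lln} and $2\rho^2<1$. The bounded differences inequality gives \eqref{eq:unif}.

Let $b$ be as in the proposition, with support $T$. Then $\||\wh b|-|\wh x|\|_\Omega\le2r\sqrt p$. Apply Lemma~\ref{lem:list} with $y=|\wh x|$ and select one member of each class. This gives a list of at most $e^{Cp}$ regular vectors that depends only on $(x,\Omega)$. For some $x'$ in the list, with support $T$,
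\[
b=x'+rw',\qquad w'\in\bbC^T,\qquad\|w'\|\le C\sqrt p.
\]
Write $J=J_{x'}$ and $Q=Q_{x'}$. Let $J^+$ be the pseudoinverse of $J$ with the singular values below $c_0$ discarded, and define
\[
M=J^+J_x:\bbC^S\to\bbC^T,\qquad y_0=(|\wh x|-|\wh{x'}|)/r\in\bbR^\Omega.
\]
These depend only on $(x,x',\Omega)$, and they satisfy $\|M\|\le1/c_0$ and $\|y_0\|\le2\sqrt p$.

\emph{Step 2: Expand to second order.} Let $B_1\subseteq\Omega$ be the set on which $\min\{|\wh x|,|\wh{x'}|\}<r^{0.1}$ or $\max\{|\wh w|,|\wh{w'}|\}>r^{-0.1}$. Then $|B_1|\le Cr^{0.2}p$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:first}
Jw'=J_xw+y_0+y_1+y_2,\qquad\|y_1\|\le Cr^{0.7}\sqrt p,\qquad y_2\in\bbR^{B_1}.
\end{equation}
Apply $J^+$ and use (R2). The vector $w'-Mw-J^+y_0$ has norm at most $C\sqrt p$, and it lies within $Cr^{0.7}\sqrt p$ of the subspace $\ker(J^+J)+J^+\bbR^{B_1}$. This subspace has dimension at most $Cr^{0.2}p$. For small $r$, its ball of radius $C\sqrt p$ has an $r^{0.7}\sqrt p$-net with at most $e^p$ points. Hence
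\begin{equation}\label{eq:lin}
\|w'-Mw-h\|\le Cr^{0.7}\sqrt p
\end{equation}
for a vector $h$ with $\|h\|\le C\sqrt p$. Given $(x,x',\Omega)$, there are at most $(2e)^p$ possibilities for $h$.

Let $B\subseteq\Omega$ be the set on which $|\wh x|$ or $|\wh{x'}|$ lies outside $[1/K,K]$, or on which one of $|\wh w|$, $|\wh{w'}|$, $|\wh{Mw}|$, $|\wh h|$ exceeds $K$. Then $|B|\le Cp/K^2$, and $B\supseteq B_1$ for small $r$. Let $Q_0$ project onto the vectors in $\ran Q$ that vanish on $B$. It annihilates $\ran J$ and $\bbR^B$, and $Q-Q_0$ is a projection of rank at most $|B|$. By \eqref{eq:first} and the definition of $B$,
\begin{equation}\label{eq:c1}
\|Q_0(J_xw+y_0)\|\le\sqrt{rp},\qquad|\wh w|,|\wh{Mw}|\le K\ \text{ on }\Omega\setminus B.
\end{equation}

On $\Omega\setminus B$ we also have the exact identity
\[
\frac{|\wh\beta|^2-|\wh b|^2}{r^2|\wh{x'}|}=\frac{|\wh w|^2-|\wh{w'}|^2}{|\wh{x'}|}+\frac{|\wh x|^2-|\wh{x'}|^2+2r|\wh x|J_xw}{r^2|\wh{x'}|}-\frac2rJw'.
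\]
The left side has norm at most $4K^2r\sqrt p$. On the right, the middle term is affine in $w$ and the last term is annihilated by $Q_0$. By \eqref{eq:lin}, replacing $w'$ by $Mw+h$ in the first term costs at most $CK^2r^{0.7}\sqrt p$.

To record the outcome, define $F_\omega,G_\omega:\bbC^S\to\bbR^2$ by $F_\omega v=\wh v(\omega)$ and $G_\omega v=\wh{Mv}(\omega)$. Put
\[
\Delta_\omega=F_\omega^{\mathsf T}F_\omega-G_\omega^{\mathsf T}G_\omega,\qquad d_\omega=\frac{1\{\omega\notin B\}}{|\wh{x'}(\omega)|},\qquad\mathsf B(u,v)=Q_0\big(d_\omega\,u^{\mathsf T}\Delta_\omega v\big)_{\omega\in\Omega},
\]
with $d_\omega=0$ on $B$. For small $r$ we have shown that
\begin{equation}\label{eq:c2}
\|\mathsf B(w,w)+\Lambda(w)\|\le\sqrt{rp},
\end{equation}
where the affine map $\Lambda$ is determined by $(x,\Omega)$ and the triple $\theta=(x',h,B)$.

\emph{Step 3: Use the randomness of the perturbation.} Condition on $(x,\Omega)$. For each of the at most $e^{Cp}$ triples $\theta$, let $\mathcal A_\theta$ be the set of $w\in\bbC^S$ satisfying \eqref{eq:c1} and \eqref{eq:c2}. The sets $\mathcal A_\theta$ of Gaussian measure below $e^{-(C+1)p}$ have total measure at most $e^{-p}$. We add to our event that $w$ avoids them. The triple associated with any competitor $b$ then satisfies
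\begin{equation}\label{eq:large}
\bbP[v\in\mathcal A_\theta]\ge e^{-(C+1)p}
\end{equation}
for a fresh standard Gaussian $v\in\bbC^S$. We now draw deterministic consequences of \eqref{eq:large}.

Lemma~\ref{lem:ball} and \eqref{eq:c1} give $\|Q_0J_x\|_\rmF^2\le Cp/\log(1/r)$. The projection $I-JJ^+$ differs from $Q_0$ by a projection of rank at most $|B|+\delta_pp$. For suitable $K$ and $r$, it follows that
\begin{equation}\label{eq:tangent}
\|J_x-JM\|_\rmF^2\le\eta_1p.
\end{equation}

For \eqref{eq:c2} we use decoupling, as in \cite{CTV}. Let $u_0,u_1,v_0,v_1$ be independent standard Gaussians. By two applications of the Cauchy--Schwarz inequality, all four points $(u_i+v_j)/\sqrt2$ lie in $\mathcal A_\theta$ with probability at least $e^{-4(C+1)p}$. The alternating sum of \eqref{eq:c2} over these points removes $\Lambda$. Hence the independent standard Gaussians $u=(u_0-u_1)/\sqrt2$ and $v=(v_0-v_1)/\sqrt2$ satisfy, with at least this probability,
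\[
\|\mathsf B(u,v)\|\le2\sqrt{rp},\qquad|\wh u|,|\wh{Mu}|\le2K\ \text{ on }\Omega\setminus B.
\]
There is therefore a set of vectors $u$, of measure at least $e^{-C'p}$, for each of which this event has probability at least $e^{-C'p}$ over $v$. For such $u$, the operator $\mathsf B(u,\cdot)$ has norm at most $CK^2$. Lemma~\ref{lem:ball} gives
\[
\|\mathsf B(u,\cdot)\|_\rmF\le\delta\sqrt p,\qquad\text{where }\delta^2=CK^4/\log(1/r).
\]
The map $u\mapsto\mathsf B(u,\cdot)$ is itself linear, with norm at most $CK$ into the Frobenius norm. We apply Lemma~\ref{lem:ball} to this map as well. Let $D=\mathrm{diag}(d_\omega)$, and let $\boldsymbol\Delta$ be the matrix whose row $\omega$ lists the entries of $\Delta_\omega$. The conclusion reads
\begin{equation}\label{eq:tensor}
\|Q_0D\boldsymbol\Delta\|_\rmF^2\le CK^2p/\log(1/\delta).
\end{equation}
For fixed $K$, the coefficient of $p$ tends to zero with $r$.

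\emph{Step 4: Separate the frequencies.} Let $\Gamma=\boldsymbol\Delta\boldsymbol\Delta^{\mathsf T}$. Its entry $\Gamma(\omega,\omega')$ is a signed sum of four terms such as $\|F_\omega G_{\omega'}^{\mathsf T}\|_\rmF^2$. We have $\sum_{\omega'}\|F_\omega G_{\omega'}^{\mathsf T}\|_\rmF^2\le2\|M\|^2$, and similarly for the other three terms. Thus the absolute row sums of $\Gamma$, and hence its norm, are at most $C$. By (R3),
\begin{align*}
c_1\sum_\omega d_\omega\|\Delta_\omega\|_\rmF^2&\le\tr(QD\Gamma)+CK\delta_pp\\
&\le\|Q_0D\boldsymbol\Delta\|_\rmF\|\boldsymbol\Delta\|_\rmF+CK|B|+CK\delta_pp.
\end{align*}
Since $\|\boldsymbol\Delta\|_\rmF\le C\sqrt p$ and $|B|\le Cp/K^2$, the bound \eqref{eq:tensor} makes the right side an arbitrarily small multiple of $p$. The same is then true of $\sum_{\omega\in\Omega}\|\Delta_\omega\|_\rmF$, by the Cauchy--Schwarz inequality and $\sum_\omega|\wh{x'}(\omega)|\le p$.

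For matrices $F,G$ with two rows, the polar decomposition and the Powers--St{\o}rmer inequality give
\[
\min_{U\in O(2)}\|G-UF\|_\rmF^2\le\|(G^{\mathsf T}G)^{1/2}-(F^{\mathsf T}F)^{1/2}\|_\rmF^2\le\tr|G^{\mathsf T}G-F^{\mathsf T}F|.
\]
As $\Delta_\omega$ has rank at most four, we can choose $K$, $r$ and matrices $U_\omega\in O(2)$ so that
\begin{equation}\label{eq:mult}
\sum_{\omega\in\Omega}\|G_\omega-U_\omega F_\omega\|_\rmF^2\le\eta_1p.
\end{equation}

\emph{Step 5: Identify the multiplier.} Each $U_\omega$ has the form $z\mapsto a_\omega z$ or $z\mapsto a_\omega\bar z$, with $|a_\omega|=1$. Applying the conjugate reflection to $\beta$, $x$ and the domain of $M$ exchanges the two types and preserves \eqref{eq:unif} and \eqref{eq:tangent}. We may therefore assume that the first type occurs on a set $\Omega_+$ containing at least half of $\Omega$. Set $a=0$ outside $\Omega_+$, let $A$ be the corresponding multiplier, and put $\mu=|\Omega_+|/p$.

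The complex-linear part $M_+=\frac12(M-iMi)$ has range in $\bbC^T$, so $N_T\Pi_\Omega M_+=0$. Taking complex-linear parts in \eqref{eq:mult} gives $\|\Pi_\Omega M_+-AP_S\|_\rmF^2\le\eta_1p$. Hence $\|N_TAP_S\|_\rmF^2\le\eta_1p$. Define
\[
\check a(d)=\frac1p\sum_\omega a_\omega e^{2\pi i\omega d/p},\qquad\kappa(d)=\frac{\sum_j(1_S(j)-\rho)(1_T(j+d)-\rho)}{p\rho(1-\rho)}.
\]
The operator $A$ is convolution with $\check a$, and $\sum_d|\check a(d)|^2=\mu$. Evaluating (R4) with $V=S$ gives
\begin{equation}\label{eq:corr}
\sum_d|\check a(d)|^2\kappa(d)\ge\alpha\mu-C\eta_1.
\end{equation}

By \eqref{eq:unif}, distinct shifts of $1_S-\rho$ are asymptotically orthogonal, and so are distinct characters restricted to $\Omega$. For any set $\mathcal D$ of bounded size, Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
\sum_{d\in\mathcal D}\kappa(d)^2\le1+o(1),\qquad\sum_{d\in\mathcal D}|\check a(d)|^2\le\alpha\mu+o(1).
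\end{equation}
Take $\mathcal D=\{d:|\kappa(d)|\ge\eta_1\}$, which has at most $2/\eta_1^2$ elements by the first bound. The other shifts contribute at most $\eta_1$ to \eqref{eq:corr}. Let $d_0$ maximize $|\check a|$ on $\mathcal D$. Then \eqref{eq:corr}, \eqref{eq:bessel} and the Cauchy--Schwarz inequality yield
\[
\sqrt{\alpha\mu}-C\eta_1\le|\check a(d_0)|\le\mu\le\alpha+o(1).
\]
Since $\mu\ge\alpha/2-o(1)$, both $\mu$ and $|\check a(d_0)|$ are at least $\alpha-C\eta_1$. By \eqref{eq:bessel}, the rest of $\mathcal D$ contributes at most $C\eta_1$ to \eqref{eq:corr}, so $\kappa(d_0)\ge1-C\eta_1$. Let $\gamma$ be the shift by $d_0$ multiplied by the phase of $\check a(d_0)$, and let $\chi_\omega$ be its Fourier multiplier. We have shown that
\begin{equation}\label{eq:shift}
|T\triangle\gamma S|\le C\eta_1p,\qquad\sum_{\omega\in\Omega}|a_\omega-\chi_\omega|^2\le C\eta_1p.
\end{equation}

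Finally, row $\omega$ of $JM-J_x$ is $s_{x'}(\omega)^{\mathsf T}G_\omega-s_x(\omega)^{\mathsf T}F_\omega$, and $F_\omega F_\omega^{\mathsf T}=(|S|/p)I_2$. Thus \eqref{eq:tangent}, \eqref{eq:mult} and \eqref{eq:shift} give $\|s_{x'}-\chi s_x\|_\Omega^2\le C\eta_1p$. Using $\sum_\omega|\wh x(\omega)|^4\le p$, we obtain $\|\wh{x'}-\chi\wh x\|_\Omega\le(2r+C\eta_1^{1/4})\sqrt p$. The vectors $b-x'$ and $\beta-x$ have norm at most $Cr\sqrt p$, so the proposition follows by taking $\eta_1$ and $r$ small. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:ach}}

Fix a small $\eta\le\varepsilon$, take $r$ from Proposition~\ref{prop:rigid}, and set $\sigma_0=r^6/2$. The decoder selects any regular $b$ with $\sum_{\omega\in\Omega}|Y_\omega-|\wh b(\omega)|^2|\le\sigma_0p$. The true signal is a candidate w.h.p., by Proposition~\ref{prop:reg} and, for Gaussian noise, $\bbE|Z_\omega|<1$. Since $(s-t)^2\le|s^2-t^2|$ for $s,t\ge0$, every candidate satisfies the hypothesis of Proposition~\ref{prop:rigid}. Hence $\tilde S=\supp b$ has the required accuracy.

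To estimate the signal, put $\lambda=H_2(\eta)^{1/3}$ and
\[
L_T=(\lambda I+P_T\Pi_\Omega P_T)^{-1}P_T\Pi_\Omega,\qquad\tilde\beta=L_{\tilde S}\,b.
\]
We have $\|L_T\|\le\lambda^{-1/2}$ and $L_{\gamma T}\gamma=\gamma L_T$ for $\gamma\in\mathcal G$. With $\gamma$ from Proposition~\ref{prop:rigid},
\[
\|\tilde\beta-\gamma\beta\|\le\lambda^{-1/2}\eta\sqrt p+\max_{T:|T\triangle S|\le\eta p}\|(L_T-I)\beta\|.
\]
Lemma~\ref{lem:free}(b) with $\Pi=\Pi_\Omega$ gives $\|(L_S-I)P_S\|_\rmF^2\le(C\lambda^2+o(1))p$ w.h.p. Also, $L_T-L_S$ has rank at most $C\eta p$. Condition on $(S,\Omega)$, and apply Gaussian concentration with a union bound over the at most $e^{pH_2(\eta)}$ sets $T$. The square of the maximum is then at most $C(\lambda^2+H_2(\eta)/\lambda)p$ w.h.p. Taking $\eta$ small completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv} (Converse)}\label{sec:conv}

We show that a change in one entry can be offset by a bounded change in the other non-zero entries. The Fisher information about that entry is then bounded, however small $\sigma$ is.

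\emph{Step 1: Find directions that preserve the intensities.} Choose $t>0$ so small that $\tau=\frac\alpha2(1+\bbP[|z|<t])$ is below $\rho$, where $z\sim\mathcal{CN}(0,\rho)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to zero near the origin and to one on $[t,\infty)$. For $x\in\bbC^p$, define a multiplier $E(x)$ as follows. Outside $\Omega$ it is the identity. At $\omega\in\Omega$ it is $\chi(|\wh x(\omega)|)$ times the projection onto the line $i\wh x(\omega)\bbR$. The derivative of $q(x)=(|\wh x(\omega)|^2)_{\omega\in\Omega}$ satisfies
\begin{equation}\label{eq:invisible}
q'(x)E(x)=0.
\end{equation}
Each partial derivative of $E(x)$ has norm at most $C/\sqrt p$.

Let $\Pi$ be the multiplier that is zero outside $\Omega$, projects onto $\wh\beta(\omega)\bbR$ at those $\omega\in\Omega$ with $|\wh\beta(\omega)|\ge t$, and is the identity on the rest of $\Omega$. Then $E(\beta)\succeq I-\Pi$, and Lemma~\ref{lem:free}(b) applies with the above $\tau$. W.h.p., $\|P_Sv\|\ge c\|v\|$ on a subspace of codimension $o(p)$ in $\ran\Pi$. If $\Pi'$ projects onto this subspace, then
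\[
\|(I-P_S)+\Pi'\|\le1+\|(I-P_S)\Pi'\|\le1+\sqrt{1-c^2}.
\]
Hence all but $o(p)$ eigenvalues of $A=P_S+E(\beta)$ lie in $[c_3,2]$, where $c_3=1-\sqrt{1-c^2}$.

Fix a smooth compactly supported function $\varphi$ with $\varphi(s)=1/s$ on $[c_3,2]$. The operator $I-A\varphi(A)$ is bounded, and w.h.p.\ it has rank $o(p)$. Since $\bbE|\wh\beta(\omega)|^4\le2$, the Cauchy--Schwarz inequality gives $\bbE\|q'(\beta)(I-A\varphi(A))\|_\rmF^2=o(p)$. The model is shift-invariant, so every unit vector $v$ supported on coordinate $0$ satisfies
\begin{equation}\label{eq:res}
\bbE\|q'(\beta)(I-A\varphi(A))v\|^2=o(1).
\end{equation}

\emph{Step 2: Bound the Fisher information.} Let $S^-=S\setminus\{0\}$ and $g=P_{S^-}\beta$. Consider the signal $x=g+sv$ with parameter $s\in[0,1]$, and put
\[
A_s=P_{S^-}+E(x),\qquad\psi=P_{S^-}\varphi(A_s)v,\qquad y=q'(x)(I-A_s\varphi(A_s))v.
\]
By \eqref{eq:invisible}, $q'(x)v=q'(x)\psi+y$.

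Smooth compactly supported functions are Lipschitz on symmetric matrices in the operator norm, as follows by Fourier inversion. Each partial derivative of $\psi$ with respect to $g$ therefore has norm at most $C/\sqrt p$. This gives $\|\psi\|+\|\nabla_g\psi\|_\rmF\le C$.

At $s=0$ we have $\bbE\|y\|^2=o(1)$, by conditioning \eqref{eq:res} on $\xi_0=0$. The same bound holds uniformly in $s$ and $v$. Indeed, $A_s$ and $q'(x)$ change by $O(p^{-1/2})$ in norm as $s$ varies, and $\bbE\|q'(x)\|^2=O(\log p)$.

Differentiate the density of $Y=q(x)+\sigma Z$ given $(S^-,\Omega)$ with respect to $s$, and integrate by parts in $g$. The score is the conditional expectation, given $(Y,S^-,\Omega)$, of
\[
2\langle g,\psi\rangle-\mathrm{div}_g\psi+\langle Z,y\rangle/\sigma.
\]
The Fisher information of $(Y,S^-,\Omega)$ about $s$ is thus at most
\[
2\bbE\|\psi\|^2+\bbE\|\nabla_g\psi\|_\rmF^2+\bbE\|y\|^2/\sigma^2\le C+o(1),
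\]
where $C$ does not depend on $\sigma$.

\emph{Step 3: Apply Fano's inequality.} Integrate over $s$. For large $p$, the laws of $(Y,S^-,\Omega)$ under $\beta_0=0$ and $\beta_0=\zeta$ are within total variation distance $1/2$ whenever $|\zeta|\le c$. Since $\bbP[|g_0|\le c]>0$, the laws under $\xi_0=0$ and $\xi_0=1$ are at distance bounded away from one. Hence $H(\xi_0\mid Y,S^-,\Omega)\ge c_4$ for a constant $c_4>0$ that does not depend on $\sigma$. The chain rule and shift invariance give $H(S\mid Y,\Omega)\ge c_4p$.

A support has at most $2p$ images under $\mathcal G$. For $\varepsilon<1/2$, Fano's inequality therefore yields
\[
c_4p\le\log(4p)+pH_2(\varepsilon)+\mathsf P_{\rm e}(\varepsilon)\,p\log2,
\]
which proves the claim for the support.

If $\|\tilde\beta-\gamma\beta\|^2\le\varepsilon p$, then $\{j:|\tilde\beta_j|>\varepsilon^{1/4}\}$ differs from $\gamma S$ in at most $\sqrt\varepsilon\,p+\#\{j:0<|\beta_j|\le2\varepsilon^{1/4}\}$ places. This is at most $5\sqrt\varepsilon\,p$ w.h.p., and the claim for the signal follows. \hfill$\blacksquare$

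\section{Conclusion}

At linear sparsity and high but constant SNR, random Fourier intensities determine a sparse signal once they outnumber its real parameters by any fixed factor greater than one. They fail to determine even its support when they fall short by such a factor. Open questions include (i) the best trade-off between distortion and SNR, (ii) the critical case $\alpha=2\rho$ and a strong converse, (iii) real or non-negative signals, (iv) contiguous bands of frequencies and atoms off the grid, and (v) the threshold for efficient algorithms.

\appendices

\section{Proof of Lemma~\ref{lem:free} (Random Projections)}\label{app:free}

Constants here may depend on $\ell$ and on the smooth approximation chosen below.

{\bf Smoothing.} Approximate $\Phi-\tau I_2$ in $L^2$ of the law of $(\iota,z)$ by uniformly bounded, centered matrix functions whose first three derivatives in $z$ are bounded. This changes the multiplier, and hence $W_\ell$, by an operator with bounded norm whose expected squared Frobenius norm is an arbitrarily small multiple of $p$. It suffices to prove the moment bound for the smooth multiplier.

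{\bf Removing the dependence on $S$.} We use Lindeberg's replacement method (see \cite{Cha}). Let $\Psi(\xi,v)=\frac1p\sum_{\omega,\omega'}\|W_\ell(\omega,\omega')\|_\rmF^4$, where the multiplier is now evaluated at $\wh v$. Any four operators satisfy
\begin{equation}\label{eq:four}
\sum_{\omega,\omega'}\prod_{i=1}^4\|X_i(\omega,\omega')\|_\rmF\le2\|X_1\|_\rmF\|X_2\|_\rmF\|X_3\|\|X_4\|.
\end{equation}
A derivative of $W_\ell$ of order $l\le3$ in $v_j$ has norm $O(p^{-l/2})$. By \eqref{eq:four}, the corresponding derivative of $\Psi$ is $O(p^{-l/2})$. Flipping $\xi_j$ changes $W_\ell$ and its derivatives by operators of bounded rank. By \eqref{eq:four} again, it changes the second derivatives of $\Psi$ in $v_j$ by $O(p^{-3/2})$.

Replace the entries $\beta_j$ of $v$, one at a time, by independent variables $\zeta_j\sim\mathcal{CN}(0,\rho)$, and expand around $v_j=0$. The first-order terms have mean zero given $\xi$. The second-order terms differ only through the factor $\xi_j$ in place of $\rho$, so their expectations differ by $O(p^{-3/2})$. The remainders are $O(p^{-3/2})$ in expectation. Hence $\bbE\Psi(\xi,\beta)=\bbE\Psi(\xi,\zeta)+O(p^{-1/2})$.

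{\bf Counting.} With $v=\zeta$, the multiplier acts by $z\mapsto a_\omega z+a'_\omega\bar z$, where the pairs $(a_\omega,a'_\omega)$ are bounded, centered, i.i.d., and independent of $\xi$. Each entry of $W_\ell(\omega,\omega')$ is a bounded linear combination of sums
\begin{equation}\label{eq:word}
p^{-\ell}\sum_{j_1,\dots,j_\ell}\ \sum_{\nu_1,\dots,\nu_{\ell-1}}(\text{deterministic phase})\prod_{i=1}^\ell(\xi_{j_i}-\rho)\prod_{i=1}^{\ell-1}a^{(i)}_{\nu_i},
\end{equation}
where each $a^{(i)}$ is $a$, $a'$, or one of their conjugates. A term in the fourth moment vanishes unless every value of $j$ and every value of $\nu$ occurs at least twice. At most $Cp^{2\ell+2(\ell-1)}$ terms remain, so the fourth moment is $O(p^{-2})$. Thus $\bbE\Psi(\xi,\zeta)=O(1/p)$, which proves the moment bound.

{\bf Freeness and the spectrum.} An alternating product of $\Xi$ and $\Pi-\tau I$ is either $\Pi-\tau I$ itself, or some $W_\ell$ with bounded multipliers on its two sides. Its trace is $o(p)$ in probability, by \eqref{eq:lln} in the first case and by the moment bound on the diagonal blocks in the second. This is asymptotic freeness.

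For free projections $P,\Pi$ of traces $\rho,\tau$, the law of $P\Pi P$ is known \cite[Sec.~3.6]{VDN}. It has mass $1-\min\{\rho,\tau\}$ at zero and mass $\max\{\rho+\tau-1,0\}$ at one. The rest is supported between the two points $\big(\sqrt{\rho(1-\tau)}\pm\sqrt{\tau(1-\rho)}\big)^2$. The lower point is positive when $\tau\ne\rho$, which proves (b).

\section{Proof of Proposition~\ref{prop:reg} (Regularity)}\label{app:reg}

It suffices to verify each condition w.h.p.\ with an arbitrary positive constant in place of $\delta_p$.

{\bf Conditions (R1) and (R2).} The first follows from the law of large numbers and \eqref{eq:lln}, since $\bbP[|z|\le t]\le t^2/\rho$. For the second, apply Lemma~\ref{lem:free}(b) to $\Pi=R_\beta^{\mathsf T}R_\beta$. This multiplier projects onto $\wh\beta(\omega)\bbR$ at each observed frequency, so $\tau=\alpha/2>\rho$.

{\bf Polynomial approximation.} Let $\Pi$ be either $R_\beta^{\mathsf T}R_\beta$ or $\Pi_\Omega$. Let $N$ project onto the kernel of $\Pi P_S\Pi$ within $\ran\Pi$. Given $\eta>0$, choose a polynomial that is within $\eta$ of the indicator of $\{0\}$ on $\{0\}\cup[c^2,1]$, with $c$ from Lemma~\ref{lem:free}(b). Evaluate it at $\Pi P_S\Pi$ on $\ran\Pi$, and expand using $P_S^2=P_S$ and $\Pi^2=\Pi$. This gives finitely many deterministic coefficients $f_\ell$ such that, w.h.p.,
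\begin{equation}\label{eq:poly}
\Big\|N-\Pi\Big(f_0I+\sum_{\ell\ge1}f_\ell W_\ell\Big)\Pi\Big\|_\rmF\le2\eta\sqrt p.
\end{equation}

{\bf Condition (R3).} Take $\Pi=R_\beta^{\mathsf T}R_\beta$, so that $Q_\beta=R_\beta NR_\beta^{\mathsf T}$. By \eqref{eq:poly}, Lemma~\ref{lem:free}(a) and H\"older's inequality,
\[
\sum_\omega\max_{\omega'}|(Q_\beta-f_0I)(\omega,\omega')|\le(2\eta+o(1))p.
\]
By (R2), $\tr Q_\beta=(\alpha-2\rho+o(1))p$. Hence $f_0=c_1+O(\eta)$, as required.

{\bf Condition (R4).} Take $\Pi=\Pi_\Omega$, so that $N=N_S$ and all operators are complex-linear. We claim that for each $\ell\ge2$,
\begin{equation}\label{eq:tri}
\sup_{V,a}\frac1p|\tr(P_VA^*W_\ell A)|\to0\quad\text{in probability}.
\end{equation}
Given this claim, \eqref{eq:poly} shows that, uniformly in $V$ and $a$,
\[
\tr(P_VA^*N_SA)=\tr\big(P_VA^*(f_0I+f_1\Xi)A\big)+O(\eta p).
\]
Set $a=1_\Omega$ and evaluate the right side by freeness. The choice $V=\bbZ_p$ gives $\alpha-\rho=f_0\alpha+O(\eta)$. The choice $V=S$ gives $0=f_0\alpha\rho+f_1\alpha^2\rho(1-\rho)+O(\eta)$. Thus $f_0=c_2+O(\eta)$ and $f_1=-c_2/(\alpha(1-\rho))+O(\eta)$, which is (R4).

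It remains to prove \eqref{eq:tri}. Put $X=\sqrt p\,W_\ell$. The normalized trace is the average over $(\omega,\omega')$ of
\[
\bar a_\omega a_{\omega'}\,\wh{1_V}(\omega'-\omega)\,X(\omega,\omega'),
\]
and $|\wh{1_V}|^2$ has average at most one. Three applications of the Cauchy--Schwarz inequality, as in \cite{Gow}, remove $\wh{1_V}$ and then the two copies of $a$. They bound the eighth power of the supremum by the non-negative quantity
\begin{equation}\label{eq:cube}
p^{-5}\sum_{\omega,\omega',h_1,h_2,h_3}\ \prod_{v\in\{0,1\}^3}\mathcal C^{v_1+v_2+v_3}X(\omega_v,\omega'_v).
\end{equation}
Here $\mathcal C$ denotes conjugation, $\omega_v=\omega+v_1h_1+v_3h_3$, and $\omega'_v=\omega'+v_2h_2+v_3h_3$.

Expand each factor as in \eqref{eq:word}, with indices $j_{v,i}$ and $\nu_{v,i}$, and set $\nu_{v,0}=\omega_v$ and $\nu_{v,\ell}=\omega'_v$. In the phase, $j_{v,i}$ multiplies $\pm(\nu_{v,i-1}-\nu_{v,i})$, with the sign given by the parity of $v$. By the moment--cumulant formula, the expectation of \eqref{eq:cube} is a bounded linear combination of terms indexed by two partitions without singletons. One partitions the $8\ell$ indices $j$, and the other partitions the $8(\ell-1)$ internal indices $\nu$. Indices in the same block are set equal and summed freely.

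Summing over a block of $j$'s gives a factor $p$ and one linear equation in the frequencies. If the partitions have $b_1$ and $b_2$ blocks, the term is at most $p^{4-8\ell+b_1+b_2}$. This is $O(1/p)$ unless both partitions are pairings. For pairings, it is again $O(1/p)$ unless every equation vanishes identically as an integer linear form.

Suppose that every equation vanishes identically. Fix $v$, and let $v'$ differ from $v$ only in its second coordinate. The form attached to $j_{v,1}$ is $\pm(\omega_v-\nu_{v,1})$, and $\nu_{v,1}$ is internal because $\ell\ge2$. Only the form attached to $j_{v',1}$ can cancel $\omega_v$. So these two indices are paired, and $\nu_{v,1}$ is paired with $\nu_{v',1}$. This variable occurs in exactly two further forms, those of $j_{v,2}$ and $j_{v',2}$. They must therefore be paired, which forces $\nu_{v,2}\equiv\nu_{v',2}$. Continuing in this way gives $\omega'_v\equiv\omega'_{v'}$, which is false, since the two differ by $h_2$.

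Hence \eqref{eq:cube} has expectation $O(1/p)$, and \eqref{eq:tri} follows from Markov's inequality.

\end{document}
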